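\documentclass{article}
\usepackage[margin=1.125in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\def\R{\mathbb{R}}
\def\X{\bm{X}} \def\Y{\bm{Y}} \def\Z{\bm{Z}} \def\W{\bm{W}}
\def\U{\bm{U}} \def\V{\bm{V}} \def\N{\bm{N}} \def\T{\bm{T}}
\def\D{\bm{\Delta}} \def\one{\mathbf{1}}
\def\A{\mathcal{A}} \def\B{\mathcal{B}} \def\Cc{\mathcal{C}}
\def\E{\mathcal{E}} \def\G{\mathcal{G}} \def\Hh{\mathcal{H}}
\def\J{\mathcal{J}} \def\Id{\mathcal{I}}
\def\Pp{\mathcal{P}} \def\Q{\mathcal{Q}}
\DeclareMathOperator{\dist}{dist}

\title{Universality of CP-rank Thresholding and the Limits of\\ Tensor Iterative Hard Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

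\begin{abstract}
Tensor Iterative Hard Thresholding (TIHT) recovers a low CP-rank tensor by alternating gradient steps with low-rank approximation. Its standard analysis gives a contraction factor $2\delta$, where $\delta$ is a restricted isometry constant, and uses almost nothing about tensors. We show that there is little to gain from tensor structure in the worst case. Best rank-$r$ approximation of real third-order tensors can reproduce, to any accuracy and with $r=O(p)$, the nearest-point map of any $p$ points in Euclidean space. We use this to determine the limits of TIHT with unit step and exact thresholding at rank $r$. Recovery can fail for every $\delta>1/2$, so the threshold $1/2$ is sharp. If restricted isometry holds at rank $5r$ with $\delta\le5/27$, then the worst-case rate of contraction over long runs of noiseless iterations, taken over all ranks, is exactly the root $\rho$ of $\rho+\rho^3=2\delta$. Both the threshold and the rate are strictly worse than for sparse vectors.
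\end{abstract}

\section{Introduction}

Compressive sensing recovers a structured object $\X$ from a few linear measurements $y=\A(\X)+z$, where $z$ is noise \cite{FR}. One of its simplest algorithms is Iterative Hard Thresholding (IHT) \cite{BD}, which starts at $\X^0=0$ and repeats
\begin{equation}\label{eq:iht}
\W^j=\X^j+\A^*(y-\A(\X^j)),\qquad \X^{j+1}=\Hh_r(\W^j).
\end{equation}
Here $\Hh_r$ returns a nearest point of the model, such as a nearest $r$-sparse vector. Guarantees are stated through the restricted isometry constant $\delta_{3r}$, the largest relative change that $\A$ makes to the squared norm of a sum of three model elements.

A short argument shows that each noiseless step multiplies the error by at most $2\delta_{3r}$. It uses only that $\Hh_r$ is a nearest-point map, and arguments of this kind cover general nonconvex models \cite{Blu,ORS}. For sparse vectors the geometry of the model gives more. The factor $2$ was lowered to $\sqrt3$ (see \cite{FR}) and later to the golden ratio, so that $\delta_{3r}<0.618$ suffices \cite{SL,ZL}. Sharp results for sparse vectors and low-rank matrices in terms of a restricted condition number appear in \cite{LB}.

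\subsection{Thresholding by CP-rank}

The CP-rank of a tensor is the least number of outer products that sum to it. Rauhut, Schneider and Stojanac \cite{RSS} analyzed the tensor version of \eqref{eq:iht}, called TIHT, for Tucker-type ranks. Grotheer, Li, Ma, Needell and Qin \cite{GLMNQ} treated CP-rank, taking for $\Hh_r$ the $(1+\epsilon)$-approximation of \cite{SWZ}. Write $S_{r,R}$ for the unit-norm tensors that are sums of $r$ outer products of vectors of norm at most $R$. They state the following.

\begin{theorem}[\cite{GLMNQ}]\label{thm:source}
Let $\X\in S_{r,2^{n^\alpha}}$, let $\delta=\delta_{3r}\le\frac12 2^{-n^\alpha}$, and let $\|z\|_2\le 2^{-n^\alpha}/(2\|\A\|_{2\to2})$. Then
$$
\|\X^{j+1}-\X\|_F\le(2\delta)^j\|\X^0-\X\|_F+\frac{2\sqrt{1+\delta}}{1-2\delta}\|z\|_2+\frac{(1+\epsilon)2^{-n^\alpha/2}}{1-2\delta}.
$$
\end{theorem}

The exponentially small quantities come from the treatment of approximate thresholding.\footnote{That treatment uses the bound $\|(\A^*\A-\Id)\X\|_F\le\delta\|\X\|_F$, which is stronger than restricted isometry provides. None of our proofs relies on it.} With exact thresholding, the first two terms bound the error for every $\delta<1/2$; see \eqref{eq:basic} below. This leaves the threshold $1/2$, the rate $2\delta$ and the noise constant. All three come from the generic argument, and the history of the vector case suggests that a closer study of CP-rank should improve them.

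\subsection{Contributions and Organization}

We determine how much room there is. Our main tool, Theorem \ref{thm:univ}, places an approximate copy of an arbitrary finite set among the real third-order tensors of rank $r$. Thresholding near this copy acts as the nearest-point map of the set. As a result, TIHT can be made to follow a projected linear iteration on any finite set, provided that the matrix is a symmetric strict contraction and there are no ties.

For unit step and exact thresholding at rank $r$, we obtain the following consequences.
\begin{itemize}
\item The threshold $1/2$ and the one-step factor $2\delta$ are optimal.
\item The noise constant is optimal up to a factor $\sqrt{(1+\delta)/(1-\delta)}$. For small target errors, the iteration count is optimal up to an absolute constant.
\item Over many noiseless steps the rate $2\delta$ can be improved slightly, if restricted isometry holds at rank $5r$. The improved rate is optimal for $\delta\le5/27$, and optimal to first order as $\delta\to1/2$.
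\end{itemize}
These are worst-case statements. The measurement maps are designed, and the rank grows with the number of slow iterations.

The closest universality results that we know are those of Shitov \cite{Shi} and of Schaefer and \v{S}tefankovi\v{c} \cite{SS}, which encode polynomial equations in exact tensor rank. Thresholding also depends on distances and on limits of rank-$r$ tensors, which can have larger rank \cite{dSL}. To control these we use a quantitative form of De Lathauwer's test for rank-one matrices in a subspace \cite{DL}. The improved rate adapts the multiplier method of Zames and Falb \cite{ZF}, which was applied to convex optimization algorithms in \cite{LRP}.

Section \ref{sec:main} proves universality, Section \ref{sec:maps} derives the lower bounds, and Section \ref{sec:upper} proves the improved rate. Section \ref{sec:num} compares the bounds numerically, and Section \ref{sec:conc} lists what remains open.

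\section{Main Results for CP-rank Thresholding}\label{sec:main}

All tensors are real. An unmarked norm is the Euclidean norm of a vector, the Frobenius norm of a tensor or slice, or the operator norm of a linear map. The letters $C$ and $c$ denote positive absolute constants. Let $\Cc_r$ be the closure of the set of tensors of CP-rank at most $r$. A linear combination of $q$ elements of $\Cc_r$ lies in $\Cc_{qr}$, and linear maps applied to the individual modes preserve membership in $\Cc_r$.

\begin{definition}
The tensor restricted isometry (TRIP) constant $\delta_q$ of $\A$ is the least $\delta$ with
$$
\big|\|\A(\Z)\|^2-\|\Z\|^2\big|\le\delta\|\Z\|^2\qquad\text{for all }\Z\in\Cc_q.
$$
A \emph{thresholding of $\W$ with tolerance $\varepsilon$} is any $\Z\in\Cc_r$ with $\|\W-\Z\|^2\le\dist(\W,\Cc_r)^2+\varepsilon$. It is \emph{exact} if $\varepsilon=0$.
\end{definition}

This TRIP places no bound on the factors, so it implies the one in \cite{GLMNQ}. Gaussian maps still satisfy it. In particular, for $0<\delta<1$ there is a map on $\R^{n\times n\times n}$ with
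\begin{equation}\label{eq:gauss}
\delta_q\le\delta\qquad\text{and}\qquad m\le C\delta^{-2}qn\log(3qn)\ \text{measurements}.
\end{equation}
This is due to Zhang and Kileel \cite{ZK}; see \cite[Theorem 6]{SR} for this form.

We first recall the generic bound. Let $\X\in\Cc_r$, $\D^j=\X^j-\X$ and $\E=\Id-\A^*\A$, so that $\W^j=\X+\E\D^j+\A^*z$. Under exact thresholding, $\X^{j+1}$ is at least as close to $\W^j$ as $\X$ is. Hence
$$
\|\D^{j+1}\|^2\le2\langle\E\D^j,\D^{j+1}\rangle+2\langle z,\A\D^{j+1}\rangle .
$$
The span of $\D^j$ and $\D^{j+1}$ lies in $\Cc_{3r}$, so
\begin{equation}\label{eq:basic}
\|\D^{j+1}\|\le2\delta_{3r}\|\D^j\|+2\sqrt{1+\delta_{3r}}\,\|z\|.
\end{equation}

The next theorem gives an affine subspace that nearly meets $\Cc_r$ at prescribed points. Moreover, the nearby part of $\Cc_r$ projects only onto small neighborhoods of those points.

\begin{theorem}[Universality]\label{thm:univ}
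Let $k\le p$ and $0<\eta<1$. Let $\Sigma$ be a set of at most $p$ points in the unit ball of $\R^k$ with $0\in\Sigma$, and let $x_0$ lie in that ball. There are integers $r,n_1,n_2,n_3\le Cp$, a tensor $\X\in\R^{n_1\times n_2\times n_3}$ of rank at most $r$, and a linear isometry $\J:\R^k\to\R^{n_1\times n_2\times n_3}$ such that:
\begin{enumerate}
\item[(a)] $\dist(\X+\J x,\Cc_r)\le\eta$ for every $x\in\Sigma$;
\item[(b)] $\dist(\J^*(\Z-\X),\Sigma)\le\eta$ for every $\Z\in\Cc_r$ with $\|\Z-\X\|\le6$;
\item[(c)] $\J^*\X=-x_0$ and $1\le\|\X\|\le Cp^{11}\eta^{-8}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We construct an affine family of tensors that meets $\Cc_r$ exactly at the vertices of a simplex. We then move the vertices close to $\Sigma$ and stretch the directions that leave the family.

\emph{A partition.} Let $M=2^\ell$ be the least power of two with $M\ge\max\{2^{12},p+2\}$. Put $r=M-2$, $\Gamma=\mathbb F_2^\ell$ and $\Gamma^*=\Gamma\setminus\{0\}$. There is a set $I\subset\Gamma$ with the following \emph{separation property}: for any disjoint $F,F'\subset\Gamma$ with one or two elements each, some $t\in\Gamma$ has $F+t\subset I$ and $F'+t\subset I^c$.

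Indeed, choose $I$ uniformly at random. The set $F\cup F'$ has at most seven differences, counting $0$, so it has at least $M/7$ disjoint translates. These succeed independently, each with probability at least $1/16$. The property therefore fails with probability at most $M^4(15/16)^{M/7}<1$.

\emph{The family.} Let $\chi_s(a)=(-1)^{s\cdot a}$ and $H=(\chi_s(a))_{a,s\in\Gamma^*}$. The matrix $H$ is symmetric, $H\one=-\one$, and $H^2=M\,\mathrm{Id}-\one\one^T$. Its singular values are thus $1$ and $\sqrt M$. For $s\in\Gamma^*$ define the rank-one matrix
$$
B_s=\big(-\chi_s(i)\chi_s(j)\big)_{i\in I,\,j\in I^c}.
$$
For $u\in\R^{\Gamma^*}$ let $\B u=\sum_su_sB_s$, so that $(\B u)_{ij}=-(Hu)_{i+j}$. The sum $i+j$ is never zero. By separation, it takes each value in $\Gamma^*$ at least once, and it does so at most $M$ times. Therefore
\begin{equation}\label{eq:B}
\sum_sB_s=\one\otimes\one,\qquad\|u\|\le\|\B u\|\le M\|u\|.
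\end{equation}
Let $\mathcal V=\one^\perp\subset\R^{\Gamma^*}$, which has dimension $r$, and let $e_s$ be the coordinate vectors. For $\beta\in\R^{\Gamma^*}$ with $\sum_s\beta_s=1$, put
$$
\T(\beta)=\sum_s(\beta-e_s)\otimes B_s\ \in\ \mathcal V\otimes\R^I\otimes\R^{I^c}.
$$
This sum has $r+1$ terms, and one vanishes when $\beta=e_s$. So $\T(e_s)$ has rank at most $r$. By \eqref{eq:B},
\begin{equation}\label{eq:fiber}
\T(\beta)-\T(\beta')=(\beta-\beta')\otimes\one\otimes\one.
\end{equation}

\begin{lemma}\label{lem:rigid}
We have $\min_s\|\beta-e_s\|_1\le96M^3\|\beta\|_1^2\,\dist(\T(\beta),\Cc_r)$.
\end{lemma}

\begin{proof}
Let $\Z$ have rank at most $r$, and put $\zeta=\|\Z-\T(\beta)\|$ and $\xi=6M^2\zeta\|\beta\|_1$. It suffices to bound the left side by $16M\xi\|\beta\|_1$. Since $\|\beta\|_1\ge1$, this is trivial if $M\xi>1/4$. Assume $M\xi\le1/4$, so that in particular $\zeta<1$.

Contracting the first mode of $\T(\beta)$ with $v\in\mathcal V$ gives the slice $\B u(v)$, where
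$$
u(v)=\langle v,\beta\rangle\one-v,\qquad\|u(v)\|\ge\|v\|,\qquad\langle u(v),\beta\rangle=0.
$$
The corresponding slice $\Z[v]$ differs from it by at most $\zeta\|v\|$. Thus there is a linear map $\B'$ with $\Z[v]=\B'u(v)$ and $\|\B'-\B\|\le\zeta$. By \eqref{eq:B}, the map $v\mapsto\Z[v]$ is injective. The first-mode factors in an $r$-term decomposition of $\Z$ must then form a basis of $\mathcal V$. Applying $u(\cdot)$ to the dual basis gives linearly independent vectors $u_1,\dots,u_r\perp\beta$ such that each $\B'u_t$ has rank one.

Let $Y$ lie in the $r$-dimensional span of the matrices $u_tu_t^T$. Then $Y\beta=0$. Since the $2\times2$ minors of each $\B'u_t$ vanish, the entries $(ij,i'j')$ and $(ij',i'j)$ of $\B'Y\B'^T$ are equal. Each entry of $\B'Y\B'^T$ is within $3M\zeta\|Y\|_F$ of the corresponding entry
$$
(\B Y\B^T)_{ij,i'j'}=(HYH)_{i+j,\,i'+j'}.
$$
Suppose that $a,b,a',b'\in\Gamma^*$ satisfy $a+b=a'+b'$. The sets $\{0,a'+b\}$ and $\{a,a'\}$ are disjoint. Separation gives $i$ such that $i$ and $i'=i+a'+b$ lie in $I$, while $j=i+a$ and $j'=i+a'$ lie in $I^c$. Hence
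$$
|(HYH)_{ab}-(HYH)_{a'b'}|\le6M\zeta\|Y\|_F.
$$
Fix one pair $(a,b)$ for each possible sum. This defines a function $f$ on $\Gamma$, depending linearly on $Y$, with $|(HYH)_{ab}-f(a+b)|\le6M\zeta\|Y\|_F$ for all $a,b$. Expand $f=\lambda+\sum_{s\ne0}d_s\chi_s$. The matrix $(f(a+b))_{a,b}$ equals $H(\operatorname{diag}(d)+\lambda\one\one^T)H$. As $\|H^{-1}\|=1$, we obtain
$$
Y=\operatorname{diag}(d)+\lambda\one\one^T+R,\qquad\|R\|_F\le6M^2\zeta\|Y\|_F,
$$
where $d$ depends linearly on $Y$.

Number the coordinates so that $|\beta_1|\ge\dots\ge|\beta_{r+1}|$. The $r-1$ linear conditions $d_3=\dots=d_{r+1}=0$ have a solution with $\|Y\|_F=1$. From $Y\beta=0$ we get $|d_s\beta_s+\lambda|\le\xi$ for all $s$. The case $s=3$ gives $|\lambda|\le\xi$, and so $|d_s\beta_s|\le2\xi$. Also $1\le|d_1|+|d_2|+M\xi$, so $|d_1|$ or $|d_2|$ is at least $1/4$. In either case $|\beta_2|\le8\xi$. Finally,
$$
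\|\beta-e_1\|_1\le2\sum_{s\ge2}|\beta_s|\le16M\xi.\qedhere
$$
\end{proof}

\emph{Moving and stretching.} Put $\kappa=\eta/10$. List all the points of $\Sigma$, with repetitions, as $x^{(s)}$ for $s\in\Gamma^*$, and fix an index $o$ with $x^{(o)}=0$. Regard $\R^k$ as a subspace of $\R^r$. Adding $\kappa$ to each singular value of the map $v\mapsto\sum_sv_sx^{(s)}$ gives an invertible $L:\mathcal V\to\R^r$ with
\begin{equation}\label{eq:L}
\|L^{-1}\|\le\kappa^{-1},\qquad\|L(e_s-e_o)-x^{(s)}\|\le2\kappa,\qquad\|Lv\|\le2\|v\|_1.
\end{equation}
Let $n_1=r$, $n_2=|I|$ and $n_3=|I^c|$. Let $\Lambda=C_0M^5\kappa^{-4}$ for a large absolute constant $C_0$. For $i=2,3$ define
$$
f_i=\one/\sqrt{n_i},\qquad P_i=n_i^{-1/2}\big(f_if_i^T+\Lambda(\mathrm{Id}-f_if_i^T)\big).
$$
The map $P_2\otimes P_3$ sends $\one\otimes\one$ to $f_2\otimes f_3$. Its eigenvalues on the orthogonal complement are at least $\Lambda/M$. Set
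$$
\Psi=L\otimes P_2\otimes P_3,\qquad\X=\Psi\T(e_o),\qquad\J_0w=w\otimes f_2\otimes f_3\quad(w\in\R^r).
$$
By \eqref{eq:fiber}, $\Psi\T(\beta)=\X+\J_0L(\beta-e_o)$. Taking $\beta=e_s$ proves (a) for $\J_0$, with error $2\kappa$.

For (b), write $\Z=\X+\J_0w+\N$ with $\N$ orthogonal to the range of $\J_0$, and let $\beta=e_o+L^{-1}w$. Then $\T(\beta)+\Psi^{-1}\N=\Psi^{-1}\Z$ lies in $\Cc_r$, and
$$
\|\beta\|_1\le7\sqrt M/\kappa,\qquad\|\Psi^{-1}\N\|\le6M/(\kappa\Lambda).
$$
Lemma \ref{lem:rigid} gives $\|\beta-e_s\|_1\le CM^5\kappa^{-3}/\Lambda\le\kappa$ for some $s$. By \eqref{eq:L}, $\|w-x^{(s)}\|\le4\kappa$. Thus the restriction $\J_1$ of $\J_0$ to $\R^k$ satisfies (b) with error $4\kappa$.

\emph{The initial point.} Estimating the terms of $\X$ separately gives $\|\X\|\le3M\Lambda^2\le Cp^{11}\eta^{-8}$. The inner product of $(P_2\otimes P_3)B_s$ with $f_2\otimes f_3$ is the mean of the entries of $B_s$, so $\|\J_1^*\X\|\le3M$. For a unit $v\in\mathcal V$, the slice $\B u(v)$ of $\T(e_o)$ is at distance at least $1$ from the span of $\B\one$, by \eqref{eq:B}. Hence $\X'=\X-\J_1\J_1^*\X$ has norm at least $\kappa\Lambda/M\ge M^4\kappa^{-3}$.

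Let $\tilde\X=-\J_1x_0+t\X'$, with $t>0$ chosen so that $\|\tilde\X\|=\|\X\|$. Then $|t-1|\,\|\X'\|\le9M^2/\|\X'\|\le1$, and so
$$
\|\tilde\X-\X\|\le3M+2\le\kappa\|\X\|.
$$
The plane rotation $\mathcal O$ taking $\X$ to $\tilde\X$ therefore has $\|\mathcal O-\Id\|\le\kappa$. The isometry $\J=\mathcal O^*\J_1$ satisfies (c). It satisfies (a) with error $3\kappa$ and (b) with error $10\kappa=\eta$.
\end{proof}

For a single thresholding step, the theorem has the following meaning.

\begin{corollary}\label{cor:proj}
In the setting of Theorem \ref{thm:univ}, let $\|w\|\le2$, and let $\Z$ be a thresholding of $\W=\X+\J w$ with tolerance $\eta^2$. Then some $x\in\Sigma$ satisfies
$$
\|w-x\|\le\dist(w,\Sigma)+3\eta,\qquad\|\J^*(\Z-\X)-x\|\le\eta,\qquad\|\Z-\X-\J x\|\le6\sqrt\eta.
$$
\end{corollary}

\begin{proof}
Put $D=\dist(w,\Sigma)\le2$. By (a), $\|\Z-\W\|\le D+2\eta\le4$, so $\|\Z-\X\|\le6$. By (b), the point $u=\J^*(\Z-\X)$ is within $\eta$ of some $x\in\Sigma$. Consequently
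$$
D-\eta\le\|w-u\|\le\|\Z-\W\|\le D+2\eta,
$$
which gives the first claim. For the last claim, note that $\|\Z-\X-\J u\|^2=\|\Z-\W\|^2-\|w-u\|^2\le24\eta$.
\end{proof}

Passing to a finite net extends the corollary, at any desired accuracy, to an arbitrary compact set.

\subsection{Measurement maps that slow or stall TIHT}\label{sec:maps}

Fix $\Sigma$ and $x_0$ as above, a symmetric matrix $E$ with $\|E\|\le\delta$, where $0<\delta<1$, and a vector $h$ with $\|h\|\le1/2$. We call $x_1,\dots,x_J\in\Sigma$ an \emph{orbit with margin $\gamma>0$} if
$$
\|Ex_j+h-x\|\ge\|Ex_j+h-x_{j+1}\|+\gamma\qquad\text{for all }0\le j<J\text{ and }x\in\Sigma\setminus\{x_{j+1}\}.
$$
We allow $J=\infty$.

\begin{theorem}[Simulation by TIHT]\label{thm:sim}
Given such an orbit and $0<\eta<\min\{\gamma/5,1/2\}$, take $\X,\J,r$ from Theorem \ref{thm:univ}. For every sufficiently large $n$, pad the tensors with zeros to size $n\times n\times n$. Then there are a map $\A$ and noise $z$ with
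$$
\delta_{5r}\le\delta,\qquad m\le C\delta^{-2}rn\log n,\qquad\|z\|=\|(\mathrm{Id}-E)^{-1/2}h\|,
$$
such that every run of TIHT from $\X^0=0$ with tolerance $\varepsilon\le\eta^2/2$ satisfies
$$
\|x_j\|-\eta\le\|\X^j-\X\|\qquad\text{and}\qquad\|\X^j-\X-\J x_j\|\le7\sqrt\eta\qquad(1\le j\le J).
$$
\end{theorem}

\begin{proof}
Let $\Pp$ project onto the original $n_1\times n_2\times n_3$ block, and let $\Q=\Id-\Pp$. Then $\Pp\Cc_q\subset\Cc_q$ and $\Q\Cc_q\subset\Cc_{2q}$. By \eqref{eq:gauss}, choose a map $\G$ whose TRIP constant at rank $10r$ is at most $\min\{\delta,1/4\}$. On the original block let $\A_0=(\Id-\J E\J^*)^{1/2}$, and define
$$
\A(\Z)=(\A_0\Pp\Z,\ \G\Q\Z),\qquad z=(\A_0^{-1}\J h,\ 0).
$$
The claims about $\delta_{5r}$, $m$ and $\|z\|$ follow directly. Writing $u_j=\J^*(\X^j-\X)$, we have
$$
\Pp\W^j=\X+\J(Eu_j+h),\qquad\Q\W^j=\Q(\Id-\G^*\G)\Q\X^j.
$$

We first bound $a_j=\|\Q\X^j\|$. The TRIP of $\G$ gives $|\langle\Q\W^j,\Q\X^{j+1}\rangle|\le a_ja_{j+1}/4$. Comparing $\X^{j+1}$ with any $\Y\in\Cc_r$ supported in the original block yields
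\begin{equation}\label{eq:block}
\|\Pp\W^j-\Pp\X^{j+1}\|^2+a_{j+1}^2\le\|\Pp\W^j-\Y\|^2+\varepsilon+\tfrac12a_ja_{j+1}.
\end{equation}
Take $\Y=\Pp\X^{j+1}$. Since $a_0=0$, induction gives $a_j^2\le2\varepsilon\le\eta^2$. Now \eqref{eq:block} shows that $\Pp\X^{j+1}$ is a thresholding of $\Pp\W^j$ with tolerance $\eta^2$.

By (c), $u_0=x_0$. Suppose that $\|u_j-x_j\|\le\eta$, and apply Corollary \ref{cor:proj} to $w=Eu_j+h$. The resulting $x\in\Sigma$ satisfies
$$
\|Ex_j+h-x\|\le\dist(Ex_j+h,\Sigma)+5\eta.
$$
The margin forces $x=x_{j+1}$. Hence $\|u_{j+1}-x_{j+1}\|\le\eta$, which continues the induction and gives the lower bound. The upper bound follows from the corollary and $a_{j+1}\le\eta$.
\end{proof}

To discuss rates, define
$$
c_t(\delta)=\sup\frac{\|\X^{j+t}-\X\|}{\|\X^j-\X\|}.
$$
The supremum is over all ranks $r$ and sizes, all noiseless third-order instances with $\X\in\Cc_r$ and $\delta_{5r}\le\delta$, all runs with exact thresholding, and all $j$ with $\X^j\ne\X$. Let $\rho_0(\delta)$ be the real root of $\rho+\rho^3=2\delta$, and put
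$$
\rho_-(\delta)=\max\{\rho_0(\delta),\,(2\delta)^{4/3}\}.
$$

\begin{theorem}[Lower bounds for TIHT]\label{thm:lower}
Fix $\alpha>0$. The following hold for TIHT started at $\X^0=0$.
\begin{enumerate}
\item[(i)] For $1/2<\delta<1$ there is a noiseless instance, with $r$ an absolute constant, in which $\|\X^j-\X\|\ge c(2\delta-1)^8$ for all $j$.
\item[(ii)] For $0<\delta<1/2$ we have $c_1(\delta)=2\delta$, and $c_t(\delta)\ge\rho_-(\delta)^t$ for all $t$.
\item[(iii)] For $0<\delta<1/2$ and $J\ge J_0(\delta)$ there is a noiseless instance with $r\le CJ$ in which $\|\X^j-\X\|\ge(2\delta)^{26J}$ for all $j\le J$.
\item[(iv)] For $0<\delta<1/2$ and $K<2\sqrt{1-\delta}/(1-2\delta)$ there is an instance with $z\ne0$ in which $\|\X^j-\X\|\ge K\|z\|$ for all $j$.
\end{enumerate}
Each of the instances used exists in $\R^{n\times n\times n}$ for all large $n$, with $\X\in S_{r,2^{n^\alpha}}$, $\delta_{5r}\le\delta$ and $m\le C\delta^{-2}rn\log n$. Its lower bound holds for exact thresholding, and also up to a positive tolerance that does not depend on $n$.
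\end{theorem}

\begin{proof}
We exhibit orbits, apply Theorem \ref{thm:sim}, and divide $\X$ and $z$ by $\|\X\|$. The factors of $\X$ do not depend on $n$, which gives membership in $S_{r,2^{n^\alpha}}$ for large $n$.

For (i), take $\Sigma=\{0,1\}$, $E=\delta$, $h=0$ and $x_j=1$ for all $j$. The margin is $2\delta-1$. Choose $\eta=(2\delta-1)/6$ and use $\|\X\|\le C\eta^{-8}$.

For (iv), take the same $\Sigma$, $E$ and $x_j$, with $h$ slightly larger than $1/2-\delta$. Before normalization the error is at least $1-\eta$, while $\|z\|=h/\sqrt{1-\delta}$. Now choose $\eta$ small.

For (ii) and (iii), fix $0<\rho<1$ and $0<\theta\le1$. The Gaussian kernel is positive semidefinite, so there are unit vectors $v_0,\dots,v_J\in\R^{J+1}$ with $\langle v_i,v_j\rangle=\theta^{(i-j)^2}$. In $\R^{J+1}\oplus\R^{J+1}$ let
$$
x_j=\begin{cases}\rho^j(v_j,0)&j\text{ even},\\ \rho^j(0,v_j)&j\text{ odd},\end{cases}
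\qquad\Sigma=\{0,x_1,\dots,x_J\},\qquad E(v,v')=\delta(v',v),\qquad h=0.
$$
Then $\|Ex_j-x_{j+l}\|^2-\|Ex_j\|^2=\rho^{2j}\psi(l)$, where
$$
\psi(l)=\begin{cases}\rho^{2l}&l\text{ even},\\ \rho^{2l}-2\delta\rho^l\theta^{l^2}&l\text{ odd}.\end{cases}
$$
We claim that whenever $\rho<\rho_-(\delta)$, some choice of $\theta$ gives
\begin{equation}\label{eq:psi}
\psi(1)<\psi(3)\le\min\{0,\psi(l)\}\qquad\text{for all integers }l\ne1.
\end{equation}
Even $l$ have $\psi(l)>0$, so consider odd $l$.

If $\rho+\rho^3<2\delta$, take $\theta=1$, so that $\psi(l)=(\rho^l-\delta)^2-\delta^2$. Then
$$
\psi(3)-\psi(1)=(\rho-\rho^3)(2\delta-\rho-\rho^3)>0.
$$
Since $\rho^3<\delta$, we have $\psi(3)\le\psi(l)<0$ for $l\ge3$. For $l\le-1$ we have $\psi(l)>0$.

If $\rho<(2\delta)^{4/3}$, take $\theta=\rho^{1/4}$ and put $\nu=2\delta\rho^{-3/4}>1$. Then
$$
\psi(l)=\rho^{2l}\big(1-\nu\rho^{(l-1)(l-3)/4}\big).
$$
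Thus $\psi(1)<\psi(3)<0$. For the remaining odd $l$ we have $(l-1)(l-3)\ge8$, and $\nu\rho^2<1$ gives $\psi(l)>0$. This proves \eqref{eq:psi}.

All the distances involved are at most $2$. Hence $(x_j)$ is an orbit with margin $\rho^{2J}(\psi(3)-\psi(1))/4$. As $\eta\to0$, the ratio $\|\X^J-\X\|/\|\X^1-\X\|$ tends to $\rho^{J-1}$. This gives the bound on $c_t$. When $J=2$, only $l=0,1,2$ occur, so $\theta=1$ yields an orbit for every $\rho<2\delta$. Together with \eqref{eq:basic}, this gives $c_1(\delta)=2\delta$.

For (iii), take $\rho=(2\delta)^{3/2}$ and $\eta=c_\delta\rho^{2J}$, with $c_\delta>0$ small. For $j\le J$, the relative error is at least
$$
\frac{\rho^J-\eta}{\|\X\|}\ge c'_\delta J^{-11}\rho^{17J},
$$
which exceeds $(2\delta)^{26J}$ for large $J$.
\end{proof}

\subsection{A matching convergence guarantee}\label{sec:upper}

A step can nearly attain the factor $2\delta$ only if $\X^{j+1}$ is barely closer to $\W^j$ than $\X$ is. Later iterates also lie in $\Cc_r$, so they too were candidates at step $j$. Comparing with one of them improves the rate. Define
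$$
\phi(\sigma)=\begin{cases}\sigma+\sigma^3&0\le\sigma\le1/3,\\ \sigma(9-\sigma^2)/8&1/3\le\sigma\le1.\end{cases}
$$
This function is continuous and increasing, and it exceeds $\sigma$ on $(0,1)$. For $0<\delta<1/2$ put $\rho_+(\delta)=\phi^{-1}(2\delta)$, so that $\rho_+(\delta)<2\delta$.

\begin{theorem}[Improved rate]\label{thm:upper}
Let $\X\in\Cc_r$ have any order, and suppose that $\delta_{5r}\le\delta<1/2$. For noiseless TIHT with exact thresholding, every $\sigma\in(\rho_+(\delta),1]$ satisfies
$$
\|\X^{j+t}-\X\|\le\sqrt{\frac2{\phi(\sigma)-2\delta}}\;\sigma^t\,\|\X^j-\X\|\qquad(j,t\ge0).
$$
\end{theorem}

\begin{proof}
Compare $\X^{j+1}$ with both $\X^{j+3}$ and $\X$ as approximations of $\W^j=\X+\E\D^j$. Averaging the two inequalities with weights $\lambda$ and $1-\lambda$ gives
$$
\|\D^{j+1}\|^2-\lambda\|\D^{j+3}\|^2\le2\langle\E\D^j,\D^{j+1}-\lambda\D^{j+3}\rangle\qquad(0\le\lambda\le1).
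$$
Put $\mu=\min\{\sigma^2,1/9\}$, $\lambda=\mu/\sigma^2$ and $\U_j=\sigma^{-j}\D^j$. Then
\begin{equation}\label{eq:look}
\sigma\|\U_{j+1}\|^2-\mu\sigma^3\|\U_{j+3}\|^2\le2\langle\E\U_j,\U_{j+1}-\mu\U_{j+3}\rangle.
\end{equation}
Assume for now that $S_j=\sum_{i\ge j}\|\U_i\|^2$ is finite, and set $\U_j=0$ for $j<0$.

The function $g(\omega)=\cos\omega-\mu\cos3\omega$ equals $(1+3\mu)x-4\mu x^3$ at $x=\cos\omega$. This cubic is increasing on $[-1,1]$ because $\mu\le1/9$, so $|g|\le1-\mu$. By the Fej\'er--Riesz theorem there are real numbers $q_0^\pm,\dots,q_3^\pm$ with
$$
\Big|\sum_lq_l^\pm e^{\mathrm il\omega}\Big|^2=1-\mu\pm g(\omega).
$$
Let $\V_j^\pm=\sum_lq_l^\pm\U_{j+l}$. For any symmetric bilinear form $b$, comparing coefficients gives
$$
\sum_{j\in\mathbb Z}b(\V_j^\pm,\V_j^\pm)=(1-\mu)\sum_jb(\U_j,\U_j)\pm\sum_jb(\U_j,\U_{j+1}-\mu\U_{j+3}).
$$
Each $\V_j^\pm$ is a combination of $\X$ and at most four iterates, so it lies in $\Cc_{5r}$. We use the identity for $b=\langle\E\,\cdot,\cdot\rangle$, then the TRIP, and then the identity for the inner product:
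\begin{align*}
2\sum_j\langle\E\U_j,\U_{j+1}-\mu\U_{j+3}\rangle
&=\sum_j\big(\langle\E\V_j^+,\V_j^+\rangle-\langle\E\V_j^-,\V_j^-\rangle\big)\\
&\le\delta\sum_j\big(\|\V_j^+\|^2+\|\V_j^-\|^2\big)=2\delta(1-\mu)S_0.
\end{align*}
The left sides of \eqref{eq:look}, for $j\ge0$, sum to at least $\sigma(1-\mu\sigma^2)S_0-\sigma\|\U_0\|^2$. Also $\sigma(1-\mu\sigma^2)=(1-\mu)\phi(\sigma)$. The argument can be started at any iterate, so
\begin{equation}\label{eq:tail}
S_j\le K_\sigma\|\U_j\|^2,\qquad K_\sigma=\frac2{\phi(\sigma)-2\delta}.
\end{equation}
This implies the theorem.

It remains to justify finiteness at a given $\sigma_0>\rho_+(\delta)$. By \eqref{eq:basic}, the series converges for $\sigma=1$. Suppose that it converges for some $\sigma\in[\sigma_0,1]$. Since $K_\sigma\le K_{\sigma_0}$, inequality \eqref{eq:tail} gives $S_{j+1}\le(1-1/K_{\sigma_0})S_j$. The series then converges for every parameter larger than $\sigma\sqrt{1-1/K_{\sigma_0}}$. Finitely many repetitions reach $\sigma_0$.
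\end{proof}

If $\delta\le5/27$, then $2\delta\le\phi(1/3)$ and so $\rho_+=\rho_0$. At the other end, $\phi'(1)=3/4$. Theorems \ref{thm:lower} and \ref{thm:upper} therefore give the following.

\begin{corollary}
For $0<\delta\le5/27$,
$$
\lim_{t\to\infty}c_t(\delta)^{1/t}=\rho_0(\delta),\qquad\text{where}\quad\rho_0+\rho_0^3=2\delta.
$$
For every $0<\delta<1/2$, all limit points of $c_t(\delta)^{1/t}$ lie in $[\rho_-(\delta),\rho_+(\delta)]$. As $\delta\to1/2$, both endpoints equal $1-(\frac43+o(1))(1-2\delta)$.
\end{corollary}

\section{Numerical Comparison}\label{sec:num}

The table evaluates the formulas above to three decimals; it does not report experiments. The last row is the contraction factor proved for sparse vectors in \cite{ZL}.

\begin{center}
\begin{tabular}{l|ccccc}
$\delta$&0.05&0.15&0.25&0.35&0.45\\\hline
Generic bound $2\delta$&0.100&0.300&0.500&0.700&0.900\\
CP-rank, upper bound $\rho_+$&0.099&0.278&0.455&0.653&0.874\\
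CP-rank, lower bound $\rho_-$&0.099&0.278&0.424&0.622&0.869\\
Sparse vectors, upper bound $\frac{1+\sqrt5}2\delta$&0.081&0.243&0.405&0.566&0.728
\end{tabular}
\end{center}

The last two rows are separated for every $0<\delta<1/2$. Indeed, $\rho_0(\delta)$ exceeds the vector bound when $\delta\le0.28$, and $(2\delta)^{4/3}$ exceeds it when $\delta\ge0.28$.

\section{Conclusion}\label{sec:conc}

Thresholding by CP-rank can imitate the nearest-point map of any finite set, already in order three. For TIHT with unit step and exact thresholding, this fixes the TRIP threshold at $1/2$. It also identifies the optimal worst-case rate under the assumption $\delta_{5r}\le\delta\le5/27$.

Three questions remain. Our bounds on the rate do not meet for $5/27<\delta<1/2$. Under a hypothesis on $\delta_{3r}$ alone, we know only that the rate lies between $\rho_-$ and $2\delta$. Finally, in our examples the first step is very accurate and the slow phase comes afterwards. When the error is measured against $\|\X^0-\X\|$, we therefore determine the number of iterations only up to the constant in Theorem \ref{thm:lower}(iii).

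\end{document}
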